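\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}

\begin{document}
\title{LDU factorization by bordered elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LDU factorization by bordered elimination}
\institute{}
\maketitle

\begin{abstract}
Malaschonok's LDU factorization writes a matrix of order $2^p$ over a commutative domain as a product of a lower triangular matrix, a truncated weighted permutation and an upper triangular matrix. The triangular factors and their suitably scaled inverses lie over the domain. A block recursion with exact divisions finds them at the cost of matrix multiplication, for any multiplication exponent $\omega>2$. We give a short self-contained proof of this theorem. The matrix is bordered by two unit blocks, and fraction-free elimination is applied to it. The three identities of the factorization are then three blocks of one telescoping sum, and one update rule serves all four recursive calls. We also prove the version for matrices of surrounding minors. There, in one of the two possible normalizations, the scaled inverses need a denominator, as an example shows.
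\end{abstract}

\section*{Introduction}

Exact linear algebra on parallel machines needs triangular factorizations that avoid fractions, work with large blocks and do not exchange rows or columns. Over a field, the last two requirements are met by the LEU factorization \cite{LEU}. Dumas, Pernet and Sultan \cite{DPS13,DPS17} related it to Gaussian elimination and to rank profiles, and its communication cost was studied recently in \cite{ET}. Over a domain, the elimination of Bareiss \cite{Bar} gives the fraction-free factorizations of Zhou and Jeffrey \cite{ZJ,Jef}, which use exchanges. Recursive fraction-free elimination can be found in Storjohann's thesis \cite{Sto}.

In 2020 Malaschonok \cite{LDU} met all three requirements with the LDU factorization. His proof passes through five successive block factorizations, multiplies out and inverts the resulting triangular factors, and then uses adjoint matrices and a determinant identity of descent to recognize the argument of each recursive call as a matrix of minors. The later account \cite{LSU} follows the same route.

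The proof below never multiplies or inverts triangular factors. The recursion only records the pivot rows and pivot columns of a bordered matrix, and all factors are read from this record at the end. The only fact needed about minors is Sylvester's identity, whose short proof is included.

The tools are classical. The elimination step is that of Bareiss, the telescoping sum is Wedderburn's rank reduction \cite{CFG}, and bordering by unit blocks is familiar from Faddeev's scheme for matrix inversion \cite{Fad}. The order of the four quadrants and the rescaling that makes two calls independent are taken from \cite{LEU,LDU}. Our condition on pivots is close to the pivoting strategies of \cite{DPS17}, and the operation count follows \cite{DPS13}. What we contribute is the combination of these tools into a proof of the whole theorem.

\section{Initial statement of the problem}

Throughout, $R$ is a commutative domain and $F$ is its field of quotients. Given $A\in R^{n\times n}$ of rank $r$, one looks for a factorization
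$$A=LDU$$
with nonsingular $L,U\in R^{n\times n}$, lower and upper triangular respectively. The matrix $D$ must have exactly $r$ nonzero elements, in distinct rows and columns. They must equal $d_1^{-1},(d_1d_2)^{-1},\dots,(d_{r-1}d_r)^{-1}$, where $d_k$ is the minor of $A$ on the rows and columns of the first $k$ of them. The general problem, which includes the inverses of $L$ and $U$, is stated in Section 3.

\section{Preliminary information}

We write $\mathbf I$ for a unit matrix and $e_i$ for its $i$-th column.

\subsection{Truncated weighted permutations}

Let the nonzero elements of $D\in F^{n\times n}$ occupy positions $(i_k,j_k)$ in distinct rows and distinct columns. As in \cite{LDU}, the matrix $\bar D$ has a unit block at the intersection of the zero rows and zero columns of $D$, and zeros elsewhere. Put $\bar I=\mathbf I-\sum e_{i_k}e_{i_k}^T$ and $\bar J=\mathbf I-\sum e_{j_k}e_{j_k}^T$. Then
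\begin{equation}\label{bar}
\bar De_{j_k}=0,\qquad e_{i_k}^T\bar D=0,\qquad \bar D\bar D^T=\bar I,\qquad \bar D^T\bar D=\bar J .
\end{equation}

\subsection{Surrounding minors}

Let $\mathcal M=\begin{pmatrix}K&G\\H&N\end{pmatrix}$ be a square matrix over $R$, where $K$ is square and $\alpha=\det K\ne0$. The block $K$ may be empty, and then $\alpha=1$. For lists $a,b$ of $k$ row indices and $k$ column indices of $N$, put
$$[a\,|\,b]=\det\begin{pmatrix}K&G_{*,b}\\H_{a,*}&N_{a,b}\end{pmatrix}\in R .$$
This is zero if a list repeats an index, and otherwise it is a minor of $\mathcal M$ up to sign.

\begin{definition}
The matrix $A$ with elements $A_{ij}=[i\,|\,j]$ is the matrix of {\bf surrounding minors} of $K$. A pair $(A,\alpha)$ that arises in this way is called {\bf admissible}.
\end{definition}

In particular, $(A,1)$ is admissible for every square matrix $A$ over $R$.

Let $S=N-HK^{-1}G$. Subtracting $H_{a,*}K^{-1}$ times the first block row from the second gives $[a\,|\,b]=\alpha\det S_{a,b}$. Hence $A=\alpha S$, and we obtain Sylvester's identity
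\begin{equation}\label{syl}
\det A_{a,b}=\alpha^{k-1}[a\,|\,b].
\end{equation}

\subsection{Elimination steps}

\begin{definition}
Let $T$ be a matrix over $F$, let $0\ne d\in F$, and let $T_{ij}\neq0$. Denote column $j$ of $T$ by $c$ and row $i$ by $\rho$. The {\bf step} at $(i,j)$ replaces $(T,d)$ by $(T',d')$, where
\begin{equation}\label{step}
d'=T_{ij},\qquad T'=(d'T-c\rho)/d .
\end{equation}
We call $d'$, $c$, $\rho$ the pivot, the pivot column and the pivot row. An {\bf elimination} is a sequence of steps $(T_0,d_0)\to\dots\to(T_s,d_s)$. Its {\bf record} consists of $T_s$ and of the data $(i_k,j_k),d_k,c_k,\rho_k$ of the steps $k=1,\dots,s$.
\end{definition}

Three properties are immediate from (\ref{step}).

\begin{property}\label{zero}
A step annihilates the pivot row and the pivot column. A row with a zero in the pivot column, or a column with a zero in the pivot row, is only multiplied by $d'/d$. So zero rows and columns stay zero, and the positions $(i_k,j_k)$ lie in distinct rows and distinct columns.
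\end{property}

\begin{property}\label{loc}
On a submatrix that contains the pivot, a step acts as the step of that submatrix. Replacing $(T,d)$ by $(\lambda T,\lambda d)$, $\lambda\ne0$, multiplies $T',d',c,\rho$ by $\lambda$.
\end{property}

\begin{property}
Summing the equalities $T/d=T'/d'+c\rho/(dd')$ gives
\begin{equation}\label{tel}
\frac{T_0}{d_0}=\frac{T_s}{d_s}+\sum_{k=1}^s\frac{c_k\rho_k}{d_{k-1}d_k}.
\end{equation}
\end{property}

\section{General statement of the problem}

An operation in $R$ means a ring operation, a zero test or an exact division. We fix $\omega$, $2<\omega\le3$, such that matrices of order $n$ over $R$ can be multiplied in $O(n^\omega)$ operations.

\begin{theorem}\label{main}
Let $(A,\alpha)$ be admissible, with $A$ of order $n=2^p$ and rank $r$. There are positions $(i_1,j_1),\dots,(i_r,j_r)$ with nonzero nested minors $d_k=[i_1,\dots,i_k\,|\,j_1,\dots,j_k]$, and nonsingular matrices $L,U,M,W$, with the following properties. Put $d_0=\alpha$ and
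\begin{equation}\label{D}
D=\sum_{k=1}^r\frac{e_{i_k}e_{j_k}^T}{d_{k-1}d_k},\qquad \widehat D=\frac{\alpha D+\bar D}{d_r}.
\end{equation}
\begin{enumerate}
\item[(a)] $L$ is lower triangular, $U$ is upper triangular, and
\begin{equation}\label{goal}
\alpha LDU=A,\quad L\widehat DM=\mathbf I,\quad W\widehat DU=\mathbf I,\quad L\bar I=\bar I,\quad \bar JU=\bar J .
\end{equation}
\item[(b)] $L,U,\alpha M,\alpha W\in R^{n\times n}$. Each element of $L$ and $U$ is $0$, $1$ or, up to sign, a minor of $\mathcal M$.
\item[(c)] The positions, the minors $d_k$ and the matrices in (b) are computed without row or column exchanges by a recursion on the four quadrants, in which the two off-diagonal calls are independent. It takes $O(n^2\max(r,1)^{\omega-2})$, and hence $O(n^\omega)$, operations in $R$.
\end{enumerate}
\end{theorem}

With $K$ empty and $\alpha=1$ this is the LDU factorization of an arbitrary $A\in R^{n\times n}$, and all of $L,U,M,W$ lie over $R$.

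For $\alpha\ne1$ two normalizations occur in \cite{LDU}. The recursion there works with minors of $\mathcal M$, as we do. With this choice $M$ and $W$ cannot always be taken over $R$: see the second example below. The wording of the problem in \cite{LDU} refers instead to minors of $A$ itself. With that choice no denominator is needed.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, statement (a) can be satisfied with $L,U,M,W\in R^{n\times n}$ if $d_1,\dots,d_r$ in (\ref{D}) are replaced by nonzero nested minors $\delta_k=\det A_{(i_1,\dots,i_k),(j_1,\dots,j_k)}$. These matrices are computed as in (c).
\end{corollary}

\section{Design of the recursive decomposition}

In this section $A$ is any square matrix over $F$ and $\alpha\neq 0$. Membership in $R$ is dealt with in Section \ref{aux}.

\subsection{The factors}

\begin{definition}
A {\bf bordered elimination} of $(A,\alpha)$ is an elimination of $(A^\sharp,\alpha)$, where
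$$A^\sharp=\begin{pmatrix}A&\alpha\mathbf I\\ \alpha\mathbf I&0\end{pmatrix},$$
with all pivots in the upper left block. We write the matrix after step $k$, and the pivot column and pivot row of that step, as
$$\begin{pmatrix}A_k&X_k\\Y_k&Z_k\end{pmatrix},\qquad \begin{pmatrix}l_k\\w_k\end{pmatrix},\qquad (u_k,\ m_k).$$
The elimination is {\bf triangular} if it ends with $A_s=0$ and, at each step, the pivot column is zero above the pivot and the pivot row is zero to the left of the pivot.
\end{definition}

\begin{theorem}\label{fac}
A triangular elimination of $(A,\alpha)$ has $s=\operatorname{rank}A$ steps. With $D,\widehat D$ formed from its positions and pivots as in (\ref{D}), the matrices
\begin{equation}\label{out}
\begin{aligned}
L&=\bar I+\sum_k l_ke_{i_k}^T, &\qquad M&=\bar D^TX_s+\frac{d_s}{\alpha}\sum_k e_{j_k}m_k,\\
U&=\bar J+\sum_k e_{j_k}u_k, & W&=Y_s\bar D^T+\frac{d_s}{\alpha}\sum_k w_ke_{i_k}^T
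\end{aligned}
\end{equation}
are nonsingular and satisfy statement (a) of Theorem \ref{main}.
\end{theorem}

\noindent{\bf Proof.}
Column $i_k$ of $L$ is $l_k$. It has $d_k\ne0$ on the diagonal and zeros above. The other columns are those of $\mathbf I$. So $L$ is lower triangular and nonsingular, and $L\bar I=\bar I$. In the same way $U$ is upper triangular and nonsingular, its row $j_k$ is $u_k$, and $\bar JU=\bar J$.

By Property \ref{zero} the rows $i_k$ of $X_s$ and the columns $j_k$ of $Y_s$ vanish, that is, $\bar IX_s=X_s$ and $Y_s\bar J=Y_s$. Hence $LX_s=X_s$ and $Y_sU=Y_s$. Using (\ref{D}) with $s$ in place of $r$, and then (\ref{bar}), we get
$$\widehat DM=\frac{X_s}{d_s}+\sum_k\frac{e_{i_k}m_k}{d_{k-1}d_k},\qquad
W\widehat D=\frac{Y_s}{d_s}+\sum_k\frac{w_ke_{j_k}^T}{d_{k-1}d_k}.$$
Now three blocks of the identity (\ref{tel}) for $A^\sharp$ read
$$\frac A\alpha=\sum_k\frac{l_ku_k}{d_{k-1}d_k}=LDU,$$
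$$\mathbf I=\frac{X_s}{d_s}+\sum_k\frac{l_km_k}{d_{k-1}d_k}=L\widehat DM,\qquad
\mathbf I=\frac{Y_s}{d_s}+\sum_k\frac{w_ku_k}{d_{k-1}d_k}=W\widehat DU .$$
These equalities also show that $M,W$ are nonsingular and that $\operatorname{rank}A=\operatorname{rank}D=s$. \qed

\subsection{From a block to the whole matrix}

The fourth block of the same identity gives the update rule of the recursion.

\begin{theorem}\label{upd}
Let $Q$ be a square block of a matrix $T$. Let $B$ consist of the full rows of $T$ that meet $Q$, and $C$ of the full columns that meet $Q$. Take a bordered elimination of $(Q,d)$ with data $d_k,w_k,m_k,Z_s$. Then the corresponding positions of $T$ define an elimination of $(T,d)$ with the same pivots $d_k$. Its record is given by
\begin{equation}\label{rule}
c_k=\frac{Cw_k}{d},\qquad \rho_k=\frac{m_kB}{d},\qquad T_s=\frac{d\,d_s\,T+CZ_sB}{d^2}.
\end{equation}
\end{theorem}

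\noindent{\bf Proof.}
By Property \ref{loc} the block $Q$ changes in the same way inside $T$ and inside $Q^\sharp$, so the pivots agree. In both matrices, step $k$ multiplies the rows that meet $Q$ on the left by the same matrix $(d_k\mathbf I-l_ke_{i_k}^T)/d_{k-1}$, where $i_k$ is counted within $Q$. After $k-1$ steps these rows have therefore become $PB$ and $(PQ,\ dP)$ with a common $P$. Taking row $i_k$ gives $\rho_k=m_kB/d$. The same argument for columns gives $c_k=Cw_k/d$. Finally, apply (\ref{tel}) to $T$ and then to the lower right block of $Q^\sharp$:
$$\frac Td-\frac{T_s}{d_s}=\frac1{d^2}\,C\Big(\sum_k\frac{w_km_k}{d_{k-1}d_k}\Big)B=-\frac{CZ_sB}{d^2d_s}.$$
This is the last formula in (\ref{rule}). \qed

\section{Algorithm of LDU decomposition}

For $A$ of order $n=2^p$, the procedure $\mathbf{Elim}(A,\alpha)$ returns the record of a bordered elimination. The factors are obtained from the record of the outermost call by (\ref{out}).

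\medskip
\noindent{\bf (1)} If $A=0$, return $A^\sharp$ and the empty list of steps.

\smallskip
\noindent{\bf (2)} If $n=1$ and $A\ne0$, make the step at $(1,1)$ on $(A^\sharp,\alpha)$ and return its record.

\smallskip
\noindent{\bf (3)} Otherwise set $(T,d)=(A^\sharp,\alpha)$ and start an empty list. For $q=11,\,21,\,12,\,22$ in turn, let $Q$ be quadrant $q$ of the upper left $n\times n$ block of the current $T$. If $Q\ne0$, then

(3.1) call $\mathbf{Elim}(Q,d)$;

(3.2) convert the result by (\ref{rule}) into the record of an elimination of $(T,d)$;

(3.3) append its steps to the list and set $(T,d)=(T_s,d_s)$.

\noindent Return $T$ and the list.

\begin{theorem}\label{alg}
The procedure returns the record of a triangular elimination. The calls for the quadrants $21$ and $12$ can be made simultaneously.
\end{theorem}

\noindent{\bf Proof.}
Cases (1) and (2) are clear. In case (3), by induction and Theorem \ref{upd}, each stage continues the elimination of $A^\sharp$ and annihilates its quadrant, and its pivots have the required zeros inside that quadrant. It remains to see that the quadrants treated earlier stay zero, since they contain all other elements above a pivot or to its left.

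In stage $21$, as long as quadrant $11$ is zero, the pivot column vanishes in the first $n/2$ rows. By Property \ref{zero} these rows are only rescaled, so quadrant $11$ stays zero. From stage $12$ on, the first $n/2$ columns of $A_k$ are zero, and in stage $22$ so are its first $n/2$ rows. They stay zero by Properties \ref{zero} and \ref{loc}.

Let $Q$ be quadrant $12$ and $d$ the current scalar after stage $11$, and let $d'$ be the scalar after stage $21$. We have just seen that stage $21$ turns $(Q,d)$ into $(\lambda Q,\lambda d)$ with $\lambda=d'/d$. By Property \ref{loc}, the record of $\mathbf{Elim}(Q,d)$, with everything except the positions multiplied by $\lambda$, is the record of a triangular elimination of $(\lambda Q,\lambda d)$. So this call can start as soon as stage $11$ ends. \qed

\subsection{Auxiliary theorems}\label{aux}

It remains to show that the computation stays in $R$ and to count the operations.

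\begin{theorem}\label{int}
Let $(A,\alpha)$ be admissible. Then so are $(Q,\alpha)$ for each square block $Q$ of $A$, the pair $(A^\sharp,\alpha)$, and the result $(A_k,d_k)$ of any $k$ steps on $(A,\alpha)$. Moreover,
\begin{equation}\label{min}
d_k=[i_1,\dots,i_k\,|\,j_1,\dots,j_k],\qquad (A_k)_{xy}=[i_1,\dots,i_k,x\,|\,j_1,\dots,j_k,y].
\end{equation}
\end{theorem}

\noindent{\bf Proof.}
For a block, delete rows and columns of $\mathcal M$. For $A^\sharp$ and for a step at $(i,j)$, replace $\mathcal M$ by
$$\left(\begin{array}{c|cc}K&G&0\\ \hline H&N&\mathbf I\\0&\mathbf I&0\end{array}\right)
\qquad\hbox{and}\qquad
\left(\begin{array}{cc|c}K&G_{*,j}&G\\H_{i,*}&N_{ij}&N_{i,*}\\ \hline H&N_{*,j}&N\end{array}\right)$$
respectively. By the formula $A=\alpha(N-HK^{-1}G)$, the surrounding minors in the first matrix form $A^\sharp$. In the second matrix the corner block has determinant $[i\,|\,j]=A_{ij}$. By (\ref{syl}) its surrounding minors are
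$$[i,x\,|\,j,y]=(A_{ij}A_{xy}-A_{xj}A_{iy})/\alpha ,$$
which agrees with (\ref{step}). Repeating this construction gives (\ref{min}). \qed

\begin{theorem}\label{cost}
For an admissible pair of order $n=2^p$ and rank $r\ge1$, the procedure $\mathbf{Elim}$ takes $O(n^2r^{\omega-2})$ operations in $R$.
\end{theorem}

\noindent{\bf Proof.}
By Theorem \ref{int}, all pairs in the eliminations considered are admissible, so all records lie over $R$. Thus the divisions in (\ref{step}), in (\ref{rule}) and in the rescaling $x\mapsto d'x/d$ are exact.

Consider a stage with $s\ge1$ steps. If $j\notin\{j_1,\dots,j_s\}$, the row $(de_j^T,\ 0)$ of $Q^\sharp$ has a zero in each pivot column and is only rescaled. So the $w_k$ and $Z_s$ vanish outside the rows $j_1,\dots,j_s$. Likewise the $m_k$ and $Z_s$ vanish outside the columns $i_1,\dots,i_s$. Hence (\ref{rule}), for all $k$ together, needs four matrix products with inner dimension $s$ and outer dimensions at most $2n$. Cut into $s\times s$ blocks, they cost $O(n^2s^{\omega-2})$. All other work outside the recursive calls costs $O(n^2)$.

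By Theorem \ref{fac} the ranks $s_q$ of the four matrices $Q$ add up to $r$. So for some constant $\gamma\ge t(1,1)$ the cost satisfies
$$t(n,r)\le\gamma n^2r^{\omega-2}+\sum_{s_q\ge1}t(n/2,s_q).$$
By concavity, $\sum_q(n/2)^2s_q^{\omega-2}\le4^{2-\omega}n^2r^{\omega-2}$. Induction on $n$ now gives $t(n,r)\le\gamma n^2r^{\omega-2}/(1-4^{2-\omega})$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Theorems \ref{alg} and \ref{fac} give (a). Theorem \ref{int} identifies the pivots with the stated minors and, together with (\ref{out}), gives (b). Theorems \ref{alg} and \ref{cost} give (c), since the formulas (\ref{out}) and the case $r=0$ take $O(n^2)$ operations. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
If $r=0$, take $L=U=\mathbf I$ and $M=W=\alpha\mathbf I$. Otherwise apply Theorem \ref{main} to $(A,1)$ with an empty corner block. Its minors are the $\delta_k$; mark its matrices by a circle. Let $\Lambda$ be the diagonal matrix with $\alpha$ in the places $i_2,\dots,i_r$ and $1$ elsewhere. The required middle factors are $D=\alpha^{-1}\Lambda D^\circ$ and $\widehat D=\Lambda\widehat D^\circ$. So (a) holds for
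$$L=L^\circ\Lambda^{-1},\qquad U=U^\circ,\qquad M=M^\circ,\qquad W=W^\circ\Lambda^{-1}.$$
Let $2\le k\le r$. By (\ref{min}), column $i_k$ of $L^\circ$ consists of determinants $\det A_{a,b}$ of order $k$, and by (\ref{out}) column $i_k$ of $W^\circ$ is $\delta_rw_k$. Both columns are divisible by $\alpha$, by (\ref{syl}) for the original pair $(A,\alpha)$. \qed

\section*{Examples}

{\bf 1.} Take $\alpha=1$ and the matrix used as the example in \cite{LDU}:
$$A=\begin{pmatrix}0&2&3&0\\0&0&0&-3\\5&3&2&1\\0&-1&0&0\end{pmatrix}.$$
Each quadrant contributes one step.
{\small
$$\begin{array}{c|c|c|c|c|c}
(i_k,j_k)&d_k&l_k^T&u_k&m_k&w_k^T\\ \hline
(1,2)&2&(2,0,3,-1)&(0,2,3,0)&(1,0,0,0)&(0,1,0,0)\\
(3,1)&10&(0,0,10,0)&(10,0,-5,2)&(-3,0,2,0)&(2,0,0,0)\\
(2,4)&-30&(0,-30,0,0)&(0,0,0,-30)&(0,10,0,0)&(-2,0,0,10)\\
(4,3)&-45&(0,0,0,-45)&(0,0,-45,0)&(-15,0,0,-30)&(-15,45,-30,0)
\end{array}$$}%
By (\ref{out}), the columns $i_k$ of $L$ and $W$ are $l_k$ and $-45w_k$, and the rows $j_k$ of $U$ and $M$ are $u_k$ and $-45m_k$. The nonzero elements of $D$ are $\frac12,\frac1{20},-\frac1{300},\frac1{1350}$. These are the matrices obtained in \cite{LDU}.

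\medskip
\noindent{\bf 2.} The factor $\alpha$ in Theorem \ref{main}(b) cannot be dropped. Over $\mathbb Z$ take
$$\mathcal M=\left(\begin{array}{cc|cc}1&0&0&0\\0&2&1&1\\ \hline 0&1&1&1\\0&1&1&2\end{array}\right),\qquad \alpha=2,\qquad A=\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$
This pair is passed to the call for quadrant $22$ when $\mathcal M$ is factored. Every choice of positions gives $d_1\in\{1,3\}$ and $d_2=\pm1$, so $\det\widehat D=\pm2/d_1^2$. The equality $L\widehat DM=\mathbf I$ then forces $\det L\det M=\pm d_1^2/2$. Thus $L$ and $M$ cannot both be integer matrices, and the same holds for $U$ and $W$.

\section*{Conclusion}

The LDU theorem follows from the identity (\ref{tel}) for the bordered matrix. Three of its blocks are the equations of the factorization, and the fourth drives the recursion. The computation stays in the domain because matrices of surrounding minors are closed under taking blocks, bordering and elimination steps.

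Our procedure has the same pattern of recursive calls as that of \cite{LDU}, but the single rule (\ref{rule}) replaces its update formulas. We have not tried to minimize the constant in the operation count. For matrices of small rank the bound improves on $n^\omega$ by the factor $(r/n)^{\omega-2}$. With classical multiplication this is the factor $r/n$ mentioned in \cite{LDU}. For $\omega<3$ the factor $r/n$ is not attainable in general, since at $r=1$ it would leave too few operations to read the input.

\end{document}
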